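# The Sinkhorn Logarithm and the Threshold for $\sqrt n$-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of the Sinkhorn divergence induces a geodesic distance on probability measures. The initial velocity of a minimizing geodesic, called the logarithm, is the counterpart of the Brenier map in this geometry. Recent work proves a $\sqrt n$-limit theorem for it when the Sobolev order $s$ of the kernel exceeds the dimension $d$ and the entire geodesic has a density bounded away from zero. We determine when this rate survives if positivity is required only of the endpoints. For Matérn kernels of integer order $s>d/2$ on a ball, with $(d,s)\neq(3,2)$, the logarithm between nearby measures can be estimated at the parametric rate if and only if $s\ge d$. For $s\le d-2$ the minimax risk lies between $n^{-(s+1)/(2d)}$ and $n^{-s/(2d)}$, and no finite smoothness of the densities restores the parametric rate. The rate $n^{-1/4}$ is always attainable, and $1/4$ is the largest exponent valid in every dimension. The lower bounds come from a boundary layer: a geodesic between smooth positive densities can open, by time $t$, an empty shell of width of order $t^{2/s}$.

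## 1. Introduction

Entropic regularization is valued in statistics because it removes the curse of dimensionality from optimal transport. At fixed regularization, the entropic cost, potentials and map can all be estimated at rate $n^{-1/2}$ in every dimension. Lavenant et al. (2026a) used the Hessian of the Sinkhorn divergence to build a geodesic distance $d_S$ on probability measures. It is natural to ask whether the resulting geometry shares this property.

Saidi, Gunsilius and Mena (2026), cited below as SGM, gave a conditional positive answer. They derived the geodesic equations and proved $\sqrt n$-limit theorems for several geometric objects, including the logarithm. Besides uniqueness and nonconjugacy, they make two hypotheses. First, the kernel has Sobolev order $s\geq d+1$ for odd $d$ and $s\ge d+2$ for even $d$, although the geometry exists for every $s>d/2$. Second, the minimizing geodesic has a density bounded below at all times. They leave open whether the second hypothesis follows from positivity of the endpoints.

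We study the logarithm under conditions on the endpoints alone. Let $\mathcal R_n$ be its minimax root-mean-square risk over nearby pairs with densities bounded above and below. For Matérn kernels of integer order on a ball, we prove

$$
\begin{aligned}
&\mathcal R_n\lesssim n^{-1/2} &&\text{if } s\ge d,\\
&\sqrt n\,\mathcal R_n\to\infty &&\text{if } s=d-1\ge3,\\
&n^{-\frac{s+1}{2d}}\lesssim \mathcal R_n\lesssim n^{-\frac{s}{2d}} &&\text{if } s\le d-2.
\end{aligned}
$$

For nearby measures, the rate in SGM therefore holds without their hypothesis on the interpolant, down to $s=d$ and no further. For example, take the Matérn-$5/2$ kernel used in their numerical illustration. Among odd dimensions, it permits the parametric rate exactly for $d\le5$. In dimension $49$ no estimator improves on $n^{-2/7}$. The geodesic itself remains $\sqrt n$-estimable, so the loss occurs in passing to its initial velocity.

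*Contributions.* The results are of two kinds.

1. *Analytical:* A minimizing geodesic solves the equations of SGM with an added pressure, which enforces nonnegativity. We construct smooth positive endpoints, arbitrarily close to each other, for which the pressure creates a boundary layer of exact order $t^{2/s}$ (Theorem 2.5). We deduce that the logarithm, which is $\frac12$-Hölder, is not Hölder of any order above $\frac{s+1}{2s+1}$ when $s\geq3$ (Corollary 3.4).

2. *Statistical:* We prove minimax lower bounds that hold even when the target measure is known and the base density is smooth and nearly uniform (Theorem 3.1). We prove upper bounds for the plugin estimator (Theorem 3.5), which locate the threshold exactly. To our knowledge, these are the first lower bounds slower than $n^{-1/2}$ for an operation in this geometry.

*Outline of the paper.* Sections 1.1–1.3 contain related work, notation and background. Section 2 develops the constrained geodesic equations and the boundary layer. Section 3 derives the minimax bounds, and Section 4 lists what remains open. The longer proofs are in the appendices.

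### 1.1 Related Work

*Sinkhorn Geometry.* We use the metric tensor, change of variables and existence theorem of Lavenant et al. (2026a). The operator form of the metric and the formula for its derivative come from SGM. That formula is quadratic in the velocity, and the boundary behavior of its quadratic term drives our lower bounds. Lavenant et al. (2026b) discretize $d_S$, and Navas (2026) constructs a Levi-Civita connection for positive Sobolev densities on closed manifolds.

*Geodesics with Obstacles.* The $C^{1,1}$ regularity and local uniqueness of constrained geodesics are classical themes; see Alexander et al. (1987), Canino (1988) and Lytchak (2023). Our comparison of two geodesics adapts the monotonicity method of Barbu (1972). We prove the versions we need in Propositions 2.1 and 2.2 and claim no novelty for their method. Theorem 2.5 is an analogue of quadratic growth and nondegeneracy in the obstacle problem (Caffarelli, 1998).

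*Statistical Optimal Transport.* Parametric rates for entropic quantities appear in Mena and Niles-Weed (2019), Goldfeld et al. (2024) and Rigollet and Stromme (2025). Brenier maps instead have dimension-dependent minimax rates (Hütter and Rigollet, 2021), and are in general at best $\frac12$-Hölder in the target (Gigli, 2011). Our lower bound uses a hypercube prior in the manner of Assouad (see Tsybakov, 2009). Our upper bound borrows local polynomial reproduction from scattered data approximation (Wendland, 2004).

### 1.2 Notation

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the domain, the kernel and the fixed data of a statement. They never depend on $n$ or on a time or length scale. For a functional $\sigma$ and a function $g$, we set $(g\sigma)(f)=\sigma(gf)$. Dots denote time derivatives, and primes label a second object. Radial functions are identified with their profiles, whose derivatives are written $f^{(j)}$. For a Hilbert-valued random variable, $\operatorname{Var}v=\mathbb E\|v-\mathbb Ev\|^2$.

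### 1.3 Preliminaries

**Assumption 1.1 (Standing assumptions).** The domain is $X=\{|x|\le R\}\subset\mathbb R^d$, and $s>d/2$ is an integer. The cost is $c(x,y)=-\varepsilon\log\kappa(x-y)$, where $\kappa$ is the decaying fundamental solution of $\mathcal L=(1-\Delta)^s$.

This is the Matérn kernel of smoothness $s-d/2$. Its length scale is absorbed into $R$. Its normalization only shifts $c$ by a constant, which does not affect the geometry.

The reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ is $H^s(X)$ with an equivalent norm, so it is a Banach algebra. Write $\|\cdot\|_*$ for the dual norm and $H_c\sigma=(\kappa*\sigma)|_X$ for the Riesz map. The function $\mathsf Ef=\kappa*H_c^{-1}f$ is the unique $H^s(\mathbb R^d)$ extension of $f$ with $\mathcal L\mathsf Ef=0$ outside $X$. Let $\mathfrak a$ be the bilinear form of $\mathcal L$ on $H^s(\mathbb R^d)$, which is local. Then

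$$
\langle f,q\rangle=\mathfrak a(\mathsf Ef,\tilde q)\quad\text{for every $H^s$ extension $\tilde q$ of $q$.}\tag{1.1}
$$

*Change of variables.* Let $B_\mu=\exp(-f_{\mu,\mu}/\varepsilon)$, where $f_{\mu,\mu}$ is the self-Schrödinger potential. By Lavenant et al. (2026a, Theorem 4.8), $B$ is a bijection from $\mathcal P(X)$ onto the compact set

$$
\mathcal B=\{\beta=H_c\alpha:\ \alpha\text{ a nonnegative measure},\ \|\beta\|=1\}\subset\mathcal H .
$$

Its inverse is $M(\beta)=\beta\alpha$. We always write $\alpha=H_c^{-1}\beta$. The functions in $\mathcal B$ are uniformly bounded above and away from zero. Any two of them are joined by a great-circle arc in $\mathcal B$.

*The metric.* Let $\Pi_\beta$ be the orthogonal projection onto $\beta^\perp$, and set

$$
J_\beta u=H_c\big(\beta^{-1}(\Pi_\beta u)\,\alpha\big),\qquad S_\beta=2(\operatorname{id}-J_\beta)^{-1}-\operatorname{id}.
$$

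The metric tensor is $\frac\varepsilon2\langle S_\beta u,u\rangle$ (SGM, Section 2.1 and Appendix C.3). The operator $S_\beta$ is self-adjoint and fixes $\beta$. On $\mathcal B$ it satisfies $\operatorname{id}\le S_\beta\le C\operatorname{id}$ (Lavenant et al., 2026a, Proposition 4.15).

Multiplication and inversion are smooth in a Banach algebra. Hence $S$ is smooth near $\mathcal B$ for every $s>d/2$, with derivatives bounded on $\mathcal B$. Differentiating $\langle J_\beta\xi,\xi\rangle=\langle\beta,(\Pi_\beta\xi)^2/\beta\rangle$ in $\beta$ gives the following formula of SGM. For $u,h\perp\beta$,

$$
\tfrac12\langle(\mathrm D_hS_\beta)u,u\rangle=\langle F-H_c(\varphi^2\alpha),h\rangle,\qquad S_\beta u=u+2H_c(\varphi\alpha),\tag{1.2}
$$

where

$$
\xi=(\operatorname{id}-J_\beta)^{-1}u=u+H_c(\varphi\alpha),\qquad \varphi=\xi/\beta,\qquad F=\xi^2/\beta .\tag{1.3}
$$

In this paper a *geodesic* is a minimizer of $\frac\varepsilon2\int_0^1\langle S_\beta\dot\beta,\dot\beta\rangle\,dt$ among $H^1$ curves in $\mathcal B$ with given endpoints. The minimum is $d_S^2$. Geodesics exist, and $d_S(\mu,\nu)\asymp\|B_\mu-B_\nu\|$ (Lavenant et al., 2026a, Theorems 5.2 and 5.4). As energy minimizers, they have constant speed. Along a geodesic we put $\mu_t=M(\beta_t)$ and define $\xi_t,\varphi_t,F_t$ by (1.3) with $u=\dot\beta_t$.

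**Lemma 1.2.** *The operator $T_\mu=\mathrm DM(B_\mu)^{-1}$ exists and is uniformly bounded. Moreover,*

$$
\|B_{\mu'}-B_\mu\|\lesssim\|\mu'-\mu\|_*,\qquad B_{\mu'}-B_\mu=T_\mu(\mu'-\mu)+O(\|\mu'-\mu\|_*^2).
$$

*Proof.* With $w=\beta'-\beta$ we have $\mu'-\mu=\beta H_c^{-1}w+w\alpha'$. Its value at $w/\beta$ is at least $\|w\|^2$, which gives the first bound. The same test and the Lax–Milgram theorem show that $\mathrm DM(\beta)w=\beta H_c^{-1}w+w\alpha$ is uniformly invertible. Finally, $\mu'-\mu-\mathrm DM(\beta)w=wH_c^{-1}w$. ∎

## 2. Constrained Sinkhorn Geometry

### 2.1 The Geodesic Equations with a Pressure

**Proposition 2.1.** *Let $\beta$ be a geodesic and $\delta=\|\beta_1-\beta_0\|$. Then $\beta\in W^{2,\infty}([0,1];\mathcal H)$, with $\|\dot\beta\|\lesssim\delta$ and $\|\ddot\beta\|\lesssim\delta^2$. There are uniformly bounded $\lambda_t\in\mathbb R$ and $p_t\in\mathcal H$ such that, for almost every $t$,*

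$$
\frac{d}{dt}\Big(\dot\beta+2H_c(\varphi\alpha)\Big)=F+H_c\big((\lambda-\varphi^2)\alpha\big)-p,\qquad p_t\ge0,\qquad\alpha_t(p_t)=0,\tag{GE}
$$

*and*

$$
\langle p_t,q\rangle\le\langle F_t,q\rangle\quad\text{for all $q\in\mathcal H$ with $q\ge0$ and $\alpha_t(q)=0$.}\tag{2.1}
$$

The proof is in Appendix B.1. We call $p$ the *pressure*. It vanishes on the support of $\mu_t$. When $p=0$, (GE) is the geodesic equation of SGM.

### 2.2 Comparing Two Geodesics

Fix a sufficiently small $\delta_0>0$, and call a geodesic *short* if $\|\beta_1-\beta_0\|\le2\delta_0$.

**Proposition 2.2.** *Let $\beta,\beta'$ be short geodesics. Put $w=\beta'-\beta$ and $D=\|w_0\|+\|w_1\|$.*

(a) *Let $0\le t_0\le\frac12$. Let $y\in W^{2,1}([t_0,1];\mathcal H)$ have the form $y_t=H_c(g_t\alpha_t)$ with $|g_t|\le1$. Then $z=w-y$ satisfies*

$$
\|z_t\|\le C_0\|z_{t_0}\|+C_0\,t\big(\|z_1\|+\|y\|_{W^{2,1}}\big),\qquad t_0\le t\le1 .
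$$

(b) *For all $t$, we have $\|w_t\|\lesssim D$ and $\|\dot w_t\|\lesssim D^{1/2}$.*

(c) *If $w_1=0$, then*

$$
\int_0^1\big(\|\dot w_t\|^2+\alpha'_t(p_t)\big)\,dt\le-2\langle S_{\beta_0}\dot w_0,w_0\rangle+C\|w_0\|^2 .
$$

The proof is in Appendix B.2. By (b), a short geodesic is determined by its endpoints.

**Definition 2.3 (The logarithm).** If $\beta$ is the short geodesic from $B_\mu$ to $B_\nu$, set $\operatorname{Log}_\mu\nu=\dot\beta_0\in\mathcal H$. We work on the domain $\mathfrak D=\{(\mu,\nu):\|B_\mu-B_\nu\|\le\delta_0\}$.

Under the hypotheses of SGM, this is the population quantity in their limit theorem for the logarithmic map.

### 2.3 The Boundary Layer

In this subsection $s\ge3$, $\mu$ is the uniform probability measure on $X$, and $\nu$ is radial with $\|B_\mu-B_\nu\|\le\delta_0/2$. By uniqueness, the geodesic and its pressure are radial. The next lemma shows that the force $F_0$ acts at the boundary as a derivative of order $s-1$.

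**Lemma 2.4.** *There is a number $\mathfrak j=\mathfrak j(\nu)$ such that every radial $q\in\mathcal H$ supported in $\{|x|>R/4\}$ satisfies*

$$
\langle F_0,q\rangle=\mathfrak j\,q^{(s-1)}(R)+O(\|q\|_{H^{s-1}}).\tag{2.2}
$$

*Moreover, there is a smooth radial function $\sigma$ of integral zero such that $\mathfrak j(\mu+\delta\sigma)\ne0$ for all small $\delta>0$.*

To measure the response of the geodesic, define

$$
b_t=\inf\{b>0:\ p_t\text{ has at least $s$ distinct zeros in }[R-b,R]\},\qquad b(t)=\operatorname*{ess\,sup}_{r\le t}b_r .
$$

The interval $(R-b_t,R)$ contains fewer than $s$ zeros. It therefore contains an open interval of length at least $b_t/s$ on which $p_t>0$.

**Theorem 2.5 (Width of the boundary layer).** *If $\mathfrak j\neq0$, then $b(t)\asymp t^{2/s}$ as $t\downarrow0$.*

Lemma 2.4 and Theorem 2.5 are proved in Appendices B.3 and B.4. We will use the theorem in the following form.

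**Corollary 2.6.** *Suppose $\mathfrak j\ne0$. For every small $\ell$ there are a time $\tau\asymp\ell^{s/2}$, a closed spherical shell $\Sigma\subset\{R-C\ell\le|x|\le R-\ell\}$ of width $\ell$, and a set $I\subset(0,\tau)$ of positive measure such that*

$$
\inf_{t\in I}\min_\Sigma p_t>0,\qquad \mu_t(\Sigma)=0\quad\text{for }t\in I .
$$

*Proof.* Choose $\tau\asymp\ell^{s/2}$ with $b(\tau)>4s\ell$. For a set of times $t<\tau$ of positive measure, $4s\ell<b_t\lesssim\ell$. At these times $p_t>0$ on one of boundedly many intervals $[R-(i+1)\ell,R-i\ell]$ with $i\ge1$. Pass to a subset of positive measure on which $i$ is constant and the minimum of $p_t$ is bounded below. ∎

## 3. Minimax Rates

### 3.1 Lower Bounds

Fix $\mu$ and $\nu=\mu+\delta\sigma$ as in Lemma 2.4, with $\mathfrak j\neq0$. Fix an integer $\gamma\ge0$ and a small $r_0>0$. Let $\mathcal F$ consist of the probability measures with a $C^\infty$ density within $r_0$ of the uniform density in $C^\gamma(X)$. Define

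$$
\mathcal R_n(\mathcal F)^2=\inf_{\widehat v}\sup_{\mu'\in\mathcal F}\mathbb E\|\widehat v-\operatorname{Log}_{\mu'}\nu\|^2 .
$$

Here $\widehat v$ is any function of $n$ independent draws from $\mu'$, and it may depend on $\nu$.

**Theorem 3.1 (Minimax lower bound).** *Let $3\le s\le d-1$. Then*

$$
\mathcal R_n(\mathcal F)^2\gtrsim n^{-\frac{2\gamma+s+1}{2\gamma+d}} .
$$

*If $s=d-1$, then moreover $n\,\mathcal R_n(\mathcal F)^2\to\infty$.*

For $s\le d-2$ the exponent is less than one, whatever the value of $\gamma$.

The idea is to perturb $\mu$ inside a shell that will be empty by time $\tau$. The negative part of the perturbation must disappear by then, which forces a large change in velocity.

Take $\ell,\tau,\Sigma$ from Corollary 2.6. Place $N\asymp\ell^{1-d}$ disjoint balls of radius $\ell/2$, with centers $x_i$, in $\Sigma$. Fix a nonzero $\tilde h\in C_c^\infty(\{|x|<1/2\})$ and put $h_0=\partial_1^s\tilde h$. For $a>0$ and $\theta\in\{\pm1\}^N$, set

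$$
h_\theta(x)=a\sum_i\theta_i\,h_0\Big(\frac{x-x_i}{\ell}\Big),\qquad \eta=a\ell^{s+1/2},\qquad G_\theta=-S_{B_\mu}T_\mu h_\theta .
$$

Each summand of $h_\theta$ has integral zero. Integrating by parts $s$ times gives $\|h_\theta\|_*\lesssim a\ell^s(N\ell^d)^{1/2}\asymp\eta$. Hence $\|G_\theta\|\lesssim\eta$.

**Lemma 3.2 (Sensitivity).** *There is $c_*>0$ such that the following holds for small $\ell$. Let $(\mu',\nu),(\mu'',\nu)\in\mathfrak D$ have logarithms $v',v''$, and let $\mu''-\mu'=h_\theta$. If the geodesic from $\mu'$ satisfies $\mu'_t(\Sigma)\le c_*a\ell$ for some $t\le\tau$, then*

$$
-\big\langle S_{B_{\mu'}}(v''-v'),\,B_{\mu''}-B_{\mu'}\big\rangle\gtrsim\eta^2/\tau .
$$

*Proof.* In each ball choose a rescaled smooth bump supported where $h_\theta<0$, and let $q$ be their sum. For a suitable $c_*$,

$$
0\le q\le\mathbf 1_\Sigma,\qquad\|q\|\lesssim\ell^{1/2-s},\qquad(\mu''-\mu')(q)\le-2c_*a\ell .
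$$

Since $\mu''_t\ge0$, we also have $(\mu''_t-\mu'_t)(q)\ge-c_*a\ell$.

Let $w=\beta''-\beta'$. As $M$ is quadratic, $\|\dot\mu''-\dot\mu'\|_*\lesssim\|\dot w\|+\|w\|$. Proposition 2.2(b) gives $\|w\|\lesssim\eta$. Therefore

$$
a\ell\lesssim\ell^{1/2-s}\int_0^\tau(\|\dot w\|+\eta)\,dt .
$$

For small $\tau$, Cauchy–Schwarz yields $\int_0^1\|\dot w\|^2\gtrsim\eta^2/\tau$. Now apply Proposition 2.2(c). ∎

The next lemma, proved in Appendix C.1, reduces the theorem to a variance bound.

**Lemma 3.3.** *Let $\mu_\theta=\mu+\sum_i\theta_ih_i$, where $\theta$ is uniform on a hypercube and the $h_i$ have integral zero and are supported in disjoint balls $U_i\subset X$. Suppose $\|h_i\|_\infty$ and $n|U_i|\|h_i\|_\infty^2$ are bounded by a sufficiently small constant. Then, for any family $v_\theta\in\mathcal H$, every estimator based on $n$ draws from $\mu_\theta$ satisfies $\mathbb E\|\widehat v-v_\theta\|^2\ge\frac12\operatorname{Var}v_\theta$.*

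*Proof of Theorem 3.1.* Throughout, $v_\theta=\operatorname{Log}_{\mu_\theta}\nu$ and $v=\operatorname{Log}_\mu\nu$.

*One shell.* Take $\ell=n^{-1/(2\gamma+d)}$ and $a=c\ell^\gamma$ with $c$ small. Then $\mu_\theta=\mu+h_\theta$ belongs to $\mathcal F$, and Lemma 3.3 applies. By Corollary 2.6 we may use Lemma 3.2 with $\mu'=\mu$. Lemma 1.2 then gives

$$
\langle v_\theta-v,G_\theta\rangle\ge c'\eta^2/\tau-C\eta^2\gtrsim\eta^2/\tau .\tag{3.1}
$$

Average over $\theta$. Since $\mathbb EG_\theta=0$ and $\|G_\theta\|\lesssim\eta$, Cauchy–Schwarz gives

$$
\operatorname{Var}v_\theta\gtrsim\eta^2/\tau^2\asymp a^2\ell^{s+1}.
$$

This proves the first assertion.

*Many shells.* Let $s=d-1$ and fix an integer $K$. By Corollary 2.6, choose small $\ell_1>\dots>\ell_K$, independent of $n$, whose shells $\Sigma_j$ are disjoint. In $\Sigma_j$ use the amplitude $a_j=c(n\ell_j^d)^{-1/2}$ and an independent block of signs. Put $\mu_\theta=\mu+\sum_jh^j_\theta$. For large $n$ this measure lies in $\mathcal F$, and Lemma 3.3 applies.

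We have $\|\mu_\theta-\mu\|_*=O_K(n^{-1/2})$. Let $\alpha^\theta_t$ correspond to the geodesic from $\mu_\theta$, and let $p$ be the pressure of the geodesic from $\mu$. Parts (b) and (c) of Proposition 2.2 give

$$
\|v_\theta-v\|=O_K(n^{-1/4}),\qquad\int_0^1\alpha_t^\theta(p_t)\,dt=O_K(n^{-3/4}).
$$

The pressure is bounded below on $I_j\times\Sigma_j$. So for each $\theta$ and $j$ there is a time $t\in I_j$ at which the geodesic from $\mu_\theta$ gives $\Sigma_j$ mass $O_K(n^{-3/4})=o(a_j\ell_j)$.

Let $\theta'$ be $\theta$ with its $j$th block negated. Apply Lemma 3.2 to $\mu_{\theta'}$ and $\mu_\theta$, with amplitude $2a_j$. Linearizing at $\mu$ by Lemma 1.2 gives

$$
\langle v_\theta-v_{\theta'},G^j_\theta\rangle\ge c'\eta_j^2/\tau_j-O_K(n^{-5/4}).
$$

The first term on the right has order $1/n$, and $G^j_{\theta'}=-G^j_\theta$. Hence $\mathbb E\langle v_\theta,G_\theta^j\rangle\gtrsim\eta_j^2/\tau_j$ for large $n$.

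The variables $G^1_\theta,\dots,G^K_\theta$ are centered and independent, so they are orthogonal in $L^2$. Bessel's inequality gives

$$
\operatorname{Var}v_\theta\gtrsim\sum_{j=1}^K\frac{\eta_j^2}{\tau_j^2}\asymp\sum_{j=1}^Ka_j^2\ell_j^{s+1}\asymp\frac Kn,
$$

with constants independent of $K$. Since $K$ is arbitrary, the second assertion follows. ∎

**Corollary 3.4 (Hölder exponent).** *In every dimension, for $s\ge3$, the map $\mu'\mapsto\operatorname{Log}_{\mu'}\nu$ is $\frac12$-Hölder for $d_S$ near $\mu$. It is not Hölder at $\mu$ of any order greater than $\frac{s+1}{2s+1}$.*

*Proof.* The first claim is Proposition 2.2(b). For the second, use (3.1) with a fixed small $a$; its proof did not use $s\le d-1$. It gives $\|v_\theta-v\|\gtrsim\ell^{(s+1)/2}$, while $d_S(\mu,\mu_\theta)\lesssim\ell^{s+1/2}$. ∎

### 3.2 Upper Bounds

Let $\widehat\mu_n,\widehat\nu_n$ be the empirical measures of samples of size $n$ from $\mu$ and $\nu$. Set $\widehat v_n=\operatorname{Log}_{\widehat\mu_n}\widehat\nu_n$ if the empirical geodesic is short, and $\widehat v_n=0$ otherwise.

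**Theorem 3.5 (The plugin estimator).** *Uniformly over $(\mu,\nu)\in\mathfrak D$,*

$$
\mathbb E\|\widehat v_n-\operatorname{Log}_\mu\nu\|^2\lesssim n^{-1/2}.
$$

*If the density of $\mu$ with respect to the uniform measure lies in $[\Lambda^{-1},\Lambda]$, then*

$$
\mathbb E\|\widehat v_n-\operatorname{Log}_\mu\nu\|^2\lesssim_\Lambda n^{-\min(1,\,s/d)}.
$$

The second bound rests on two lemmas, proved in Appendices C.2 and C.3. Both assume the density bounds on $\mu$, and $\beta$ is the geodesic from $\mu$ to $\nu$.

**Lemma 3.6 (Small acceleration).** *There is $\rho_0\in(0,1)$ such that the following hold for almost every $t\le\frac12$.*

(a) *If $\|q\|_{H^{s-1}}\le\omega\|q\|$, then $|\ddot\alpha_t(q)|\lesssim(t+\omega)^{\rho_0}\|q\|$.*

(b) *For every short geodesic $\beta'$, with $w$ and $D$ as in Proposition 2.2, $\|\ddot w_t\|\lesssim(t+D)^{\rho_0}$.*

The second lemma approximates the sampling error $w_0=B_{\widehat\mu_n}-B_\mu$ by reweighting the mass present at a later time.

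**Lemma 3.7 (Reweighting).** *There are $\rho\in(0,\rho_0]$, $c>0$ and a dyadic $\tau_*\le\frac18$ with the following property. For $\tau\le\tau_*$, put $\ell_\tau=\tau^{(2+\rho)/s}$. There is a random curve $y^\tau_t=H_c(g^\tau_t\alpha_t)$ on $[\tau/2,2\tau]$ for which*

$$
e(\tau):=\sup_t\Big(\frac{\|y^\tau_t-w_0\|}\tau+\|\dot y^\tau_t\|\Big)+\int_{\tau/2}^{2\tau}\|\ddot y^\tau_t\|\,dt
$$

*satisfies $\mathbb E\,e(\tau)^2\lesssim\tau^\rho\ell_\tau^{s-d}/n$. Moreover,*

$$
\mathbb P\big(\|w_0\|\le c\text{ and }\sup|g^\tau|>1\big)\lesssim\ell_\tau^{-d}\exp(-cn\ell_\tau^d).
$$

*Proof of Theorem 3.5.* Let $\beta'$ be an empirical geodesic. Since $\mathbb E\|\widehat\mu_n-\mu\|_*^2\le\kappa(0)/n$, and likewise for $\nu$, Lemma 1.2 gives $\mathbb ED^2\lesssim1/n$. The loss is bounded, so events of probability $O(1/n)$ may be discarded. We may thus assume that $\beta'$ is short and $\|w_0\|\le c$. The error is then $\dot w_0$, and Proposition 2.2(b) gives the first bound.

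For the second, take $n$ large and let $t_0$ be the smallest dyadic $\tau$ with $n\ell_\tau^d\ge\log^2n$. Outside an event of probability $O(1/n)$, we have $|g^\tau|\le1$ for every dyadic $\tau\in[t_0,\tau_*]$.

Take a smooth dyadic partition of unity $\zeta(t/\tau)$, with $\zeta\geq0$ supported in $[\frac12,2]$. On $[t_0,1]$ put

$$
y_t=\sum_\tau\zeta(t/\tau)\,y_t^\tau,\qquad e=\sum_\tau e(\tau),
$$

where both sums run over dyadic $\tau\in[t_0,\tau_*]$. Then $y$ is admissible in Proposition 2.2(a), and $y_1=0$. The weights sum to one on $[t_0,\tau_*]$. Writing $y^\tau=w_0+(y^\tau-w_0)$, we obtain

$$
\|y\|_{W^{2,1}}\lesssim D+e,\qquad\|y_t-w_0\|\lesssim te\quad\text{on }[t_0,\tau_*].
$$

By Lemma 3.6(b), it follows that

$$
w_t-y_t=t\dot w_0+O\big(t^2(t+D)^\rho+te\big)\quad\text{on }[t_0,\tau_*].
$$

Insert this expansion on both sides of Proposition 2.2(a), with $t=(C_0+1)t_0$. Cancel $C_0t_0\|\dot w_0\|$ and divide by $t_0$ to get

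$$
\|\dot w_0\|\lesssim t_0(t_0+D)^\rho+D+e\lesssim t_0^{1+\rho}+D+e .
$$

Here $t_0^{1+\rho}=\ell_{t_0}^{s/2}t_0^{\rho/2}\lesssim n^{-s/(2d)}$, because $t_0^{\rho/2}$ absorbs the logarithms. Finally $n^{-1/d}\le\ell_\tau\le1$, so

$$
(\mathbb Ee^2)^{1/2}\lesssim\sum_\tau\tau^{\rho/2}\big(\ell_\tau^{s-d}/n\big)^{1/2}\lesssim n^{-\frac12\min(1,s/d)} .\qquad∎
$$

### 3.3 The Threshold

Fix $\Lambda>1$. Let $\mathcal R_n$ be the minimax root-mean-square risk for $\operatorname{Log}_\mu\nu$ over pairs in $\mathfrak D$ whose densities with respect to the uniform measure lie in $[\Lambda^{-1},\Lambda]$. For small $\delta$ and $r_0$, this class contains the pairs used in Theorem 3.1. That theorem with $\gamma=0$, together with Theorem 3.5, gives the rates displayed in the introduction.

**Corollary 3.8.** *If $(d,s)\ne(3,2)$, then $\mathcal R_n=O(n^{-1/2})$ if and only if $s\ge d$. The bound $\mathcal R_n=O(n^{-1/4})$ holds for all $(d,s)$, and no larger exponent has this property.*

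*Proof.* The only pair with $d/2<s\le d-1$ and $s<3$ is $(d,s)=(3,2)$. For the last claim, fix $s-d/2$ and let $d\to\infty$, so that $(s+1)/(2d)\to1/4$. ∎

In contrast, Proposition 2.2(b) shows that the geodesic is estimated at rate $n^{-1/2}$ in $C([0,1];\mathcal H)$ for every $s>d/2$. Our lower bounds apply to its estimation in $C^1([0,1];\mathcal H)$, the topology used by SGM. They do not contradict SGM, whose positivity hypothesis fails for the pair in Corollary 2.6.

## 4. Discussion

Parametric estimation of the Sinkhorn logarithm requires the Matérn smoothness $s-d/2$ to be at least $d/2$. This matters when the logarithm is used to embed high-dimensional distributions in a tangent space, since a kernel of fixed smoothness falls below the threshold as the dimension grows.

Several questions remain open. Below the threshold, our upper and lower exponents differ by $1/(2d)$. We expect the lower bound to be sharp for $s\le d-2$, but have not proved this. The case $(d,s)=(3,2)$ and noninteger orders are not covered. The upper bounds concern nearby endpoints and do not identify a limit law. Finally, the lower bounds use the boundary of $X$, and the threshold on a closed manifold may be different.

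## Appendix A. Technical Tools

**(T1) Interpolation.** Suppose $\|f-f_r\|_{H^s}\lesssim r$ and $\|f_r\|_{H^{s+a}}\lesssim1/r$ for $0<r\le\frac12$. Then $\|f\|_{H^{s+a'}}\lesssim1$ for $0\le a'<a/2$. Indeed, $\|f_r-f_{2r}\|_{H^{s+a'}}\lesssim r^{1-2a'/a}$, which is summable over dyadic $r$.

**(T2) Nonnegative functions.** Let $m\in W^{2,1}(0,4\tau)$ be nonnegative, and put $A=\tau\int_0^{4\tau}|\ddot m|$. For $t\in[\tau/2,2\tau]$,

$$
m(t)\ge\tfrac12m(0)-A,\qquad\tau|\dot m(t)|\le2m(t)+A .
$$

These follow from Taylor's formula together with $m(2t)\ge0$ and $m(t\pm\tau/2)\ge0$, respectively.

**(T3) Local polynomial approximation.** Let $\Omega$ be convex, have diameter at most $2L$, and contain a ball of radius $L/2$. Put

$$
|f|_\Omega^2=\sum_{j\le s}L^{2j-d}\|\nabla^jf\|^2_{L^2(\Omega)}.
$$

Then $\|f\|_{L^\infty(\Omega)}\lesssim|f|_\Omega$. Also, some polynomial $P$ of degree less than $s$ satisfies $|f-P|_\Omega\lesssim L^{s-d/2}\|\nabla^sf\|_{L^2(\Omega)}$. These are the Sobolev and Bramble–Hilbert inequalities (Brenner and Scott, 2008, Section 4.3).

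**(T4) Bernstein's inequality.** Let $Y_i$ be independent and centered in a separable Hilbert space, with $\|Y_i\|\le1$ and $\mathbb E\|Y_i\|^2\le V$. Then (Pinelis, 1994)

$$
\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}Y_i\Big\|>u\Big)\le2\exp\Big(-\frac{nu^2}{2(V+u)}\Big).
$$

## Appendix B. Proofs for Section 2

### B.1 Proof of Proposition 2.1

*Regularity.* Constant speed gives $\|\dot\beta\|\lesssim\delta$. On a subinterval of length $h$, let $\bar\beta$ be the constant-speed great-circle arc with the same endpoints, and put $u=\beta-\bar\beta$. The arc has velocity $O(\delta)$ and acceleration $O(\delta^2)$. Minimality and integration by parts give

$$
\begin{aligned}
0&\ge\int\langle(S_\beta-S_{\bar\beta})\dot\beta,\dot\beta\rangle+\langle S_{\bar\beta}\dot u,\dot u\rangle-2\big\langle\tfrac d{dt}(S_{\bar\beta}\dot{\bar\beta}),u\big\rangle\\
&\ge\int\|\dot u\|^2-C\delta^2h\sup\|u\| .
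\end{aligned}
$$

Since $\sup\|u\|^2\le h\int\|\dot u\|^2$, we obtain $\sup\|u\|\lesssim\delta^2h^2$. The second differences of $\beta$ with step $h$ are therefore $O(\delta^2h^2)$. This proves the $W^{2,\infty}$ bound.

*The equation.* Define

$$
p=\Pi_\beta\Big(F-H_c(\varphi^2\alpha)-\frac d{dt}(S_\beta\dot\beta)\Big).
$$

Then $\alpha(p)=\langle\beta,p\rangle=0$. By (1.2), the differential equation in (GE) holds for a bounded $\lambda$.

Let $x\in X$, $r\ge0$ and $0\le\zeta\in C_c^\infty(0,1)$. The normalization of $\beta_t+r\zeta(t)H_c\delta_x$ lies in $\mathcal B$. By (1.2), the derivative of its energy at $r=0$ is $\varepsilon\int\zeta(t)p_t(x)\,dt$, and this must be nonnegative. Using a countable dense set of points $x$, we get $p_t\ge0$ for almost every $t$.

*The inequality.* Expanding (GE) gives

$$
\ddot\beta+p=F+H_c\big((\lambda-\varphi^2-2\dot\varphi)\alpha\big)-2H_c(\varphi\dot\alpha).\tag{B.1}
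$$

Fix $t\in(0,1)$ where $\dot\beta$ is differentiable and (B.1) holds, and take $q$ as in (2.1). The functions $r\mapsto\alpha_r(q)$ and $r\mapsto\alpha_r\big(q(\varphi_t+\|\varphi_t\|_\infty)\big)$ are nonnegative and vanish at $t$. Hence $\ddot\alpha_t(q)\ge0$ and $\dot\alpha_t(q\varphi_t)=0$. Pairing (B.1) with $q$ proves (2.1). ∎

### B.2 Proof of Proposition 2.2

Using $S_\beta\beta=\beta$ and $\langle\ddot\beta,\beta\rangle=-\|\dot\beta\|^2$, the definition of $p$ becomes $S_\beta\ddot\beta=Q(\beta,\dot\beta)-p$. Here $Q$ is smooth in $\beta$ and quadratic in $\dot\beta$. Write $S=S_{\beta_t}$ and $\delta=\delta_0$. Subtracting the equations for $\beta$ and $\beta'$ gives

$$
S\ddot w=p-p'+O(\delta\|\dot w\|+\delta^2\|w\|).\tag{B.2}
$$

Since $\beta+y=H_c((1+g)\alpha)$ with $1+g\ge0$,

$$
\langle p-p',z\rangle=\alpha'(p)+\alpha\big((1+g)p'\big)\ge\alpha'(p)\ge0 .
$$

Put $|z|^2=\langle Sz,z\rangle$ and $f=\|y\|+\|\dot y\|+\|\ddot y\|$. As $\dot S=O(\delta)$ and $\ddot S=O(\delta^2)$,

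$$
\frac12\frac{d^2}{dt^2}|z|^2\ge|\dot z|^2+\alpha'(p)-C|z|\big(\delta|\dot z|+\delta^2|z|+f\big).\tag{B.3}
$$

(a) For $\iota>0$, set $u=(|z|^2+\iota^2)^{1/2}$ and $a=\langle S\dot z,z\rangle/u$. Then $|\dot u-a|\lesssim\delta u$, and $|\dot z|^2=a^2+b^2$ for some $b\ge0$. From (B.3),

$$
u\ddot u\ge b^2+a^2-\dot u^2-Cu(\delta|a|+\delta b+\delta^2u+f).
$$

We have $a^2-\dot u^2\ge-C\delta u|\dot u|$ and $b^2-C\delta ub\ge-C'\delta^2u^2$. Therefore $\ddot u\ge-G$, where $G=C(\delta|\dot u|+\delta u+f)$.

Let $k$ solve $\ddot k=-G$ on $[t_0,1]$ with zero boundary values. Then $|\dot k|\le\|G\|_{L^1}$ and $0\le k(t)\le t\|G\|_{L^1}$. The function $u-k$ is convex and bounded below by $-\|G\|_{L^1}$. Consequently,

$$
\int(u+|\dot u|)\lesssim u(t_0)+u(1)+\|G\|_{L^1}.
$$

For $\delta$ small this yields $\|G\|_{L^1}\lesssim u(t_0)+u(1)+\|f\|_{L^1}$. Convexity also gives $u(t)\le u(t_0)+tu(1)+t\|G\|_{L^1}$. Let $\iota\to0$.

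(b) Taking $y=0$ and $t_0=0$ gives $\|w_t\|\lesssim D$. Since $\ddot w$ is bounded, $\|\dot w_t\|\lesssim D/r+r$ for $0<r\le\frac12$. Optimize over $r$.

(c) Integrate (B.3) with $y=0$, and use Young's inequality and (b). ∎

### B.3 Proof of Lemma 2.4

*A boundary identity.* Let $f\in\mathcal H$ be radial, with profile in $H^{s+1}(R/4,R)$. On $(R,\infty)$ the profile of $\mathsf Ef$ solves a linear ODE with smooth coefficients, so it is smooth up to $R$. It depends linearly on $f(R),\dots,f^{(s-1)}(R)$ alone. The jump of $(\mathsf Ef)^{(s)}$ at $R$ therefore has the form

$$
[f]=f^{(s)}(R)-\sum_{j<s}c_jf^{(j)}(R).
$$

Extend $q$ by reflection to a radial $\tilde q\in H^s$, supported in $(R/4,2R)$, with $\|\tilde q\|_{H^{s-1}}\lesssim\|q\|_{H^{s-1}}$. By (1.1),

$$
\langle f,q\rangle=\sum_{i,j\le s}\int c_{ij}(r)\,(\mathsf Ef)^{(i)}\,\tilde q^{(j)}\,dr,
$$

with smooth coefficients and $c_{ss}(R)=|\partial X|$. Integrate the terms with $j=s$ by parts once on each side of $R$. Their boundary contributions cancel unless $i=s$. Thus

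$$
\langle f,q\rangle=|\partial X|\,[f]\,q^{(s-1)}(R)+O_f(\|q\|_{H^{s-1}}).
$$

*Regularity at time zero.* By the trace theorem, a finite radial measure belongs to $H^{-3/4}_{\rm loc}(\mathbb R^d\setminus\{0\})$. By interior elliptic regularity, its convolution with $\kappa$ belongs to $H^{2s-3/4}_{\rm loc}(\mathbb R^d\setminus\{0\})$. The bounds depend only on its total variation.

Apply (T1), after a cutoff, to the quotients $\kappa*(\alpha_r-\alpha_0)/r$. They approximate $\mathsf E\dot\beta_0$ within $O(r)$ in $H^s$. Since $(s-3/4)/2>1$, we get $\mathsf E\dot\beta_0\in H^{s+1}_{\rm loc}(\mathbb R^d\setminus\{0\})$. The same holds for $\mathsf E\beta_0$ and, by (1.3), for $\mathsf E\xi_0$.

It follows that $[\beta_0]=[\xi_0]=0$, and that the profile of $F_0=\xi_0^2/\beta_0$ lies in $H^{s+1}(R/4,R)$. This proves (2.2) with $\mathfrak j=|\partial X|\,[F_0]$.

*Nonvanishing.* Put $\bar\varphi=\varphi_0-\varphi_0(R)$. The difference $F_0-\bar\varphi^2\beta_0$ is a linear combination of $\xi_0$ and $\beta_0$, so $[F_0]=[\bar\varphi^2\beta_0]$. Since $\bar\varphi(R)=0$, this is a quadratic form $\mathfrak q$ in $\varphi_0^{(1)}(R),\dots,\varphi_0^{(s-1)}(R)$, with coefficients independent of $\nu$. The coefficient of $\varphi_0^{(1)}\varphi_0^{(s-1)}$ is $2s\beta_0(R)\neq0$. Hence $\mathfrak q$ is a nonzero continuous quadratic form on the radial elements of $\mathcal H$, and adding a constant does not change its value.

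For $\nu=\mu+\delta\sigma$, Proposition 2.1 and Lemma 1.2 give $\dot\beta_0=\delta T_\mu\sigma+O(\delta^2)$. Thus $\varphi_0/\delta$ converges in $\mathcal H$ to

$$
\Phi\sigma=\beta_0^{-1}(\operatorname{id}-J_{\beta_0})^{-1}T_\mu\sigma .
$$

Because $(\mathrm DM(\beta_0)w)(1)=2\langle\beta_0,w\rangle$, the map $\Phi$ is an isomorphism from the radial functionals of mass zero onto the radial $f\in\mathcal H$ with $\mu(f)=0$. Smooth radial functions of integral zero are dense in the former space, by Hahn–Banach. One of them satisfies $\mathfrak q(\Phi\sigma)\ne0$. ∎

### B.4 Proof of Theorem 2.5

All times and lengths below are small. Fix a smooth radial $\chi$ that equals $0$ for $|x|\le R/3$ and $1$ for $|x|\ge R/2$. Put

$$
P(t)=\operatorname*{ess\,sup}_{r\le t}\|\chi p_r\|,\qquad\omega=t^{4/(2s+1)} .
$$

Note that $t\le\omega=o(t^{1/s})$.

*Step 1: a first bound on empty shells.* Suppose $\alpha_t$ gives no mass to a shell of width $L$ in $\{|x|>R/4\}$. Take a rescaled nonnegative radial bump $\psi$ in that shell, and put $m(r)=\alpha_r(\psi)$. Then $m(t)=\dot m(t)=0$, so

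$$
L\lesssim m(0)\lesssim t^2\|\psi\|\lesssim t^2L^{1/2-s}.
$$

Hence $L\lesssim\omega$, and so $b(t)\lesssim\omega$. By Rolle's theorem and the Poincaré inequality, every profile $q$ that vanishes on the support of $\alpha_t$ satisfies

$$
\|q\|_{H^{s-1}(R/4,R)}\lesssim\omega\|q\|_{H^s(R/4,R)}.\tag{B.4}
$$

*Step 2: the layer controls the pressure.* We have $\mathsf E(\chi p_t)=\chi\mathsf Ep_t$. The operator $\mathcal L\chi^2-2\chi\mathcal L\chi+\chi^2\mathcal L$ has order $2s-2$, with coefficients supported in $\{R/3\le|x|\le R/2\}$. So (1.1), (B.4) and (2.1) give

$$
\|\chi p_t\|^2=\langle p_t,\chi^2p_t\rangle+O(\omega^2)\le\langle F_t,\chi^2p_t\rangle+C\omega^2 .
$$

By Rolle's theorem, $p_t^{(s-1)}$ vanishes somewhere in $[R-b_t,R]$. Therefore $|p_t^{(s-1)}(R)|\lesssim b_t^{1/2}\|\chi p_t\|$.

Now use $\|F_t-F_0\|\lesssim t$, (2.2) and (B.4). They give $\langle F_t,\chi^2p_t\rangle\lesssim(b_t^{1/2}+\omega)\|\chi p_t\|$, and hence

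$$
P(t)\lesssim b(t)^{1/2}+\omega .\tag{B.5}
$$

*Step 3: evolution of a bump.* Call a profile $\psi$ an $L$-bump if it is supported in a subinterval of $(R/2,R]$ of length $O(L)$ and $|\psi^{(j)}|\lesssim L^{-j}$ for $j\le s$. Put

$$
m(r)=\alpha_r(\psi),\qquad\pi_r(\psi)=\dot\alpha_r(\psi)+2\alpha_r(\varphi_r\psi)=\dot m(r)+O(1).
$$

The function $\mathsf E((1-\chi)p_r)$ is supported in $\{|x|\le R/2\}$. By locality, $\langle p_r,\psi\rangle=\langle\chi p_r,\psi\rangle$. So (GE) and (2.2) give, for almost every $r\le t$,

$$
\dot\pi_r(\psi)=\mathfrak j\,\psi^{(s-1)}(R)+O\big(L^{1/2-s}(L+t+P(t))\big).
$$

Integrating twice, for $r,r'\in[0,t]$ we obtain

$$
\begin{aligned}
m(r')={}&m(r)+(r'-r)\pi_r(\psi)+\tfrac12(r'-r)^2\,\mathfrak j\,\psi^{(s-1)}(R)\\
&+O\big(t+t^2L^{1/2-s}(L+t+P(t))\big).
\end{aligned}\tag{B.6}
$$

*Step 4: the upper bound.* Suppose $b=b(t)\ge t^{2/s}$. At some time $r\in(0,t]$, the pressure is positive on an open interval of length $L\asymp b$. Take a nonnegative $L$-bump compactly supported there, with $m(0)\gtrsim L$. Then $m(r)$, $\pi_r(\psi)$ and $\psi^{(s-1)}(R)$ all vanish.

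By (B.5), $P(t)\lesssim b^{1/2}$. So (B.6) with $r'=0$ gives $b\lesssim t+t^2b^{1-s}$. Since $s>2$, we have $t=o(b)$, and thus $b^s\lesssim t^2$. In all cases,

$$
b(t)\lesssim t^{2/s},\qquad P(t)\lesssim t^{1/s}.\tag{B.7}
$$

*Step 5: the initial momentum.* For a nonnegative $L$-bump, use (B.6) with $r=0$ and $r'=t=L^{s/2}$. Since $m(t)\ge0$ and $m(0)\lesssim L$, (B.7) gives

$$
\pi_0(\psi)\ge-CL^{1-s/2}.\tag{B.8}
$$

Let $\Psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\Psi_L(x)=\Psi((R-|x|)/L)$. Applying (B.8) to $\Psi_{2L}-\Psi_L\ge0$ gives

$$
\pi_0(\Psi_L)\le\pi_0(\Psi_{2L})+CL^{1-s/2}.
$$

Iterate up to a fixed scale. The series is geometric because $s>2$, so $\pi_0(\Psi_L)\le CL^{1-s/2}$. If an $L$-bump satisfies $\psi\le\Psi_L$, then (B.8) applied to $\Psi_L-\psi$ gives $\pi_0(\psi)\le CL^{1-s/2}$.

*Step 6: the lower bound.* Choose a smooth $\psi_0:[0,\infty)\to[0,1]$, supported in $[0,1]$, that equals $\frac12\pm u^{s-1}$ near $u=0$. Put $\psi(x)=\psi_0((R-|x|)/L)$. Choose the sign so that $\mathfrak j\,\psi^{(s-1)}(R)=-2cL^{1-s}$ with $c>0$.

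Let $L=at^{2/s}$. By (B.6) and Step 5, as $t\downarrow0$ with $a$ fixed,

$$
0\le\frac{m(t)}{t^2L^{1-s}}\le Ca^s+Ca^{s/2}-c+CL^{-1/2}P(t)+o(1).
$$

Here $c$ and $C$ do not depend on $a$. Fixing $a$ small gives $P(t)\gtrsim t^{1/s}$. Since $\omega=o(t^{1/s})$, (B.5) yields $b(t)\gtrsim t^{2/s}$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.3

Let $N_i$ be the number of observations in $U_i$. The vector of counts is independent of $\theta$. Given the counts, the observations in different balls are independent, and those in $U_i$ depend only on $\theta_i$.

The posterior is therefore a product measure. Given the counts, its means $m_i\in[-1,1]$ are independent and centered. The conditional mean of $|m_i|$ is the total variation distance between the two possible laws of the observations in $U_i$. By Pinsker's inequality, this is $O(\|h_i\|_\infty\sqrt{N_i})$. Hence $\mathbb Em_i^2\le\mathbb E|m_i|\le\frac12$.

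Expand $v_\theta=\sum_Av_A\prod_{i\in A}\theta_i$. The posterior mean is $\sum_Av_A\prod_{i\in A}m_i$, and its variance is

$$
\sum_{A\ne\emptyset}\|v_A\|^2\,\mathbb E\prod_{i\in A}m_i^2\le\tfrac12\operatorname{Var}v_\theta .
$$

The Bayes risk equals $\operatorname{Var}v_\theta$ minus this quantity. ∎

### C.2 Proof of Lemma 3.6

*Testing against oscillating functions.* We claim that if $\|q\|_{H^{s-1}}\le\omega\|q\|$, then

$$
|\langle f,q\rangle|\lesssim\omega^{1/20}\|f\|_{H^{s+1/10}(X)}\|q\|.\tag{C.1}
$$

First let $f\in H^{s+1}(X)$. Elliptic regularity for the Dirichlet problem bounds $\mathsf Ef$ in $H^{s+1}(\{R<|x|<2R\})$ by $C\|f\|_{H^{s+1}(X)}$ (Lions and Magenes, 1972, Chapter 2). Integrate the top-order terms of (1.1) by parts once on each side of $\partial X$, with $\tilde q$ obtained by reflection and cutoff. The trace inequality gives

$$
|\langle f,q\rangle|\lesssim\|f\|_{H^{s+1}}\|q\|_{H^{s-1}}^{1/2}\|q\|^{1/2}\le\omega^{1/2}\|f\|_{H^{s+1}}\|q\|.
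$$

Interpolating in $f$ with the Cauchy–Schwarz inequality proves (C.1).

*Regularity of the force.* Since $2s-d/2\ge s+\frac12$, the map $H_c$ sends finite measures boundedly into $H^{s+1/4}(X)$. Apply (T1) to $H_c(f(\alpha_{t+r}-\alpha_t))/r$. This gives $\|H_c(f\dot\alpha_t)\|_{H^{s+1/10}}\lesssim\|f\|$.

By (1.3), (B.1) and the algebra property, $\xi_t$, $F_t$ and $\ddot\beta_t+p_t$ are bounded in $H^{s+1/10}(X)$. These bounds hold along every short geodesic.

*Smallness of the pressure.* Suppose $\alpha'_t$ gives no mass to a ball of radius $L\le R$ centered in $X$. For a rescaled nonnegative bump $\psi$ in that ball, $\alpha'_t(\psi)=\dot\alpha'_t(\psi)=0$. Hence

$$
cL^d-CDL^{d/2-s}\le\alpha'_0(\psi)\lesssim t^2L^{d/2-s},
$$

so $L^{s+d/2}\lesssim t+D$.

Every point of $X$ is thus within $C(t+D)^{2/(2s+d)}$ of a zero of $p'_t$. The embedding $\mathcal H\subset C^{1/4}(X)$ and interpolation between $L^2$ and $H^s$ give $\|p'_t\|_{H^{s-1}}\lesssim(t+D)^{\rho_1}\|p'_t\|$ for some $\rho_1\in(0,1)$. By (2.1) and (C.1),

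$$
\|p'_t\|^2\le\langle F'_t,p'_t\rangle\lesssim(t+D)^{\rho_1/20}\|p'_t\| .
$$

Put $\rho_0=\rho_1/20$. Taking $\beta'=\beta$ also gives $\|p_t\|\lesssim t^{\rho_0}$.

For (a), write $\ddot\alpha_t(q)=\langle\ddot\beta_t+p_t,q\rangle-\langle p_t,q\rangle$ and use (C.1). Part (b) follows from (B.2) and Proposition 2.2(b). ∎

### C.3 Proof of Lemma 3.7

We cover $X$ by balls that retain a fixed fraction of their mass up to time $2\tau$. On each ball we match the polynomial moments of the sampling error.

*Step 1: choosing the balls.* For a ball $U$ centered in $X$, let

$$
A_t(U)=\sup\{|\ddot\alpha_t(q)|:\ \|q\|\le1,\ \operatorname{supp}q\subset U\}.
$$

Consider disjoint balls $U_k$ with radii at most a small $\omega$. Any sum $q$ of functions supported in them satisfies $\|q\|_{H^{s-1}}\lesssim\omega\|q\|$, by the Poincaré inequality. Lemma 3.6(a) and duality give $\sum_kA_t(U_k)^2\lesssim(t+\omega)^{2\rho_0}$.

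Call a ball of radius $r$ *bad* if

$$
\tau^3\int_0^{4\tau}A_t(U)^2\,dt>c_1r^{2s+d}.
$$

The small constant $c_1$ is chosen in Step 2. Since $A_t\lesssim1$, bad balls have radius $O(\tau^{4/(2s+d)})$. Put $\rho=\rho_0\min(1,\frac4{2s+d})$ and $\ell=\ell_\tau$. The radii of any disjoint family of bad balls then satisfy

$$
\sum_kr_k^{2s+d}\lesssim\tau^{4+2\rho}=\ell^{2s}.\tag{C.2}
$$

Define

$$
L(x)=\max\Big(\ell,\ \sup\big\{2r-\tfrac1{10}|x-z|:\ \text{the ball of center $z$ and radius $r$ is bad}\big\}\Big).
$$

This function is $\frac1{10}$-Lipschitz, and is uniformly small if $\tau_*$ is small. The ball of center $x$ and radius $L(x)$ is never bad.

For $\lambda\ge\ell$, the set $\{L>\lambda\}$ is covered by $20$-fold dilates of bad balls of radius greater than $\lambda/2$. By the Vitali lemma and (C.2), its volume is $O((\ell/\lambda)^{2s})$. Hence $\int_XL^{2s-d}\,dx\lesssim\ell^{2s-d}$.

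Choose a maximal set of points $x_k\in X$ for which the balls of radii $L_k/10$ are disjoint, where $L_k=L(x_k)$. By the Lipschitz bound, the concentric balls of radii $L_k/2$ cover $X$, and the concentric balls $U_k$ of radii $L_k$ have bounded overlap. Take a nonnegative partition of unity $\chi_k$ on $X$ subordinate to the $U_k$. There are $O(\ell^{-d})$ balls, and

$$
\sum_kL_k^{2s}\lesssim\int_XL^{2s-d}\,dx\lesssim\ell^{2s-d}.\tag{C.3}
$$

Write $|\cdot|_k$ for the norm in (T3) on $U_k\cap X$. Put $a_k(t)=L_k^{-s-d/2}A_t(U_k)$. Since $U_k$ is not bad,

$$
\int_0^{4\tau}a_k^2\le c_1\tau^{-3},\qquad\tau\int_0^{4\tau}a_k\le2\sqrt{c_1}.\tag{C.4}
$$

*Step 2: local probability measures.* In a ball of radius $L_k/2$ inside $U_k\cap X$, place a rescaled copy of a fixed unisolvent set for polynomials of degree less than $s$. Around its points put disjoint rescaled bumps $0\le\psi_{ki}\le1$, with radius a small fixed multiple of $L_k$. Choose this multiple so that any probability measures on the bump supports have a uniformly invertible moment matrix in the rescaled monomials.

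Let $m(t)=\alpha_t(\psi_{ki})$ and $u(t)=\alpha_t(\psi_{ki}f)$, where $|f|_k\le1$. Then $m(0)\gtrsim L_k^d$ and $|\ddot m|+|\ddot u|\lesssim L_k^da_k$. Apply (T2) to $m$ and to $Cm+u\ge0$. For $c_1$ small, (C.4) gives on $[\tau/2,2\tau]$

$$
m\gtrsim L_k^d,\qquad|u|+\tau|\dot u|+\tau|\dot m|\lesssim m .
$$

The probability measures $\pi_{ki}(t)=\psi_{ki}\alpha_t/\alpha_t(\psi_{ki})$ therefore satisfy

$$
|\pi_{ki}(f)|\lesssim|f|_k,\qquad|\dot\pi_{ki}(f)|\lesssim\tau^{-1}|f|_k,\qquad|\ddot\pi_{ki}(f)|\lesssim(\tau^{-2}+a_k)|f|_k.\tag{C.5}
$$

*Step 3: the curve.* Let $h=H_c^{-1}w_0$ and $Z_k=\sup_{|f|_k\le1}|h(\chi_kf)|$. Let $\sigma_k(t)$ be the linear combination of the $\pi_{ki}(t)$ that agrees with $\chi_kh$ on polynomials of degree less than $s$.

Bounds of the form (C.5) are preserved by products and by inversion of a uniformly invertible matrix. So $\sigma_k$ satisfies (C.5) with an extra factor $Z_k$. Its density with respect to $\alpha_t$ is $O(Z_k/L_k^d)$.

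Put $y^\tau=H_c\sum_k\sigma_k$ and $Y^2=\sum_kL_k^{2s-d}Z_k^2$. The functionals $\sigma_k-\chi_kh$, $\dot\sigma_k$ and $\ddot\sigma_k$ annihilate polynomials of degree less than $s$. So (T3), bounded overlap and Cauchy–Schwarz give

$$
\|y^\tau-w_0\|+\tau\|\dot y^\tau\|\lesssim Y,\qquad\|\ddot y^\tau_t\|^2\lesssim\sum_kL_k^{2s-d}Z_k^2\big(\tau^{-4}+a_k(t)^2\big).
$$

Using (C.4), we conclude that

$$
e(\tau)\lesssim Y/\tau,\qquad\sup|g^\tau|\lesssim\max_kZ_k/L_k^d.\tag{C.6}
$$

*Step 4: the sampling error.* Write

$$
h=\frac{\widehat\mu_n-\mu}{B_\mu}+\Big(\frac1{B_{\widehat\mu_n}}-\frac1{B_\mu}\Big)\widehat\mu_n,\qquad Z_k'=\sup_{|f|_k\le1}\big|(\widehat\mu_n-\mu)(\chi_kf/B_\mu)\big| .
$$

Since $\widehat\mu_n(\chi_k)\lesssim L_k^d+Z'_k$ and $\|w_0\|\le2$, we have $Z_k\lesssim Z_k'+\|w_0\|L_k^d$.

The variable $Z'_k$ is the norm of an average of $n$ independent, centered, bounded Hilbert-valued variables, each with second moment $O(L_k^d)$. Also $\mathbb E\|w_0\|^2\lesssim1/n$. Hence $\mathbb EZ_k^2\lesssim L_k^d/n$. By (C.3) and (C.6),

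$$
\mathbb E\,e(\tau)^2\lesssim\frac{\ell^{2s-d}}{n\tau^2}=\frac{\tau^\rho\ell^{s-d}}n .
$$

Finally, suppose $\|w_0\|\le c$ with $c$ small. By (C.6), $\sup|g^\tau|>1$ forces $Z'_k>c'L_k^d$ for some $k$. The probability bound follows from (T4) and a union bound. ∎
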